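# Nearly tight bounds for quantum gradient and Hessian estimation from complex queries under a local Gevrey condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Shao [arXiv:2407.03833] used phase queries at complex points to estimate the gradient, the Hessian and an $s$-sparse Hessian of an analytic function of $d$ variables. Their algorithms make $\widetilde O(1/\varepsilon)$, $\widetilde O(d/\varepsilon)$ and $\widetilde O(s/\varepsilon)$ queries, where the notation hides the radius of a polydisc and the logarithm of the size of the function on it. They also proved a lower bound of $\widetilde\Omega(d)$ for Hessians.

We determine the complexity of all three problems, up to logarithmic factors, for entire functions satisfying $|\partial^\alpha f(\mathbf 0)|\le|\alpha|^{\sigma|\alpha|}$, where $0\le\sigma\le1/2$ and $\varepsilon$ is below an absolute constant. For $\sigma=1/2$, the condition of Gilyén, Arunachalam and Wiebe, the complexities are

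$$
\widetilde\Theta\Big(\min\Big\{\frac{\sqrt d}{\varepsilon},\frac{d^{2/3}}{\varepsilon^{2/3}}\Big\}\Big),\qquad
\widetilde\Theta\Big(\min\Big\{\frac{d^{4/3}}{\varepsilon^{2/3}},\frac{d^{3/2}}{\varepsilon^{1/2}}\Big\}\Big),\qquad
\widetilde\Theta\Big(d\min\Big\{\frac{s^{1/3}}{\varepsilon^{2/3}},\frac{s^{1/2}}{\varepsilon^{1/2}}\Big\}\Big).
$$

For $\sigma=0$ and small constant $\varepsilon$, the gradient takes $\widetilde\Theta(d^{1/3})$ complex queries, against $\widetilde\Theta(\sqrt d)$ real ones. The lower bounds allow queries anywhere in $\mathbb C^d$. Their hard instances are polynomials, required to obey the derivative bounds at the origin only. The main tool is a matrix-valued power-sum inequality of Turán type.

## 1 Introduction

The cost of estimating derivatives on a quantum computer depends on how far from the origin one can usefully evaluate the function. A distant point amplifies the derivative of interest, but it amplifies the higher Taylor terms even more. For real queries and gradients this tradeoff is understood. Building on Jordan's algorithm [2], Gilyén, Arunachalam and Wiebe (GAW) [3] and Cornelissen [4] showed that the complexity is $\widetilde\Theta(\sqrt d/\varepsilon)$ under a Gevrey condition of order $0\le\sigma\le1/2$.

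Zhang and Shao [1] introduced a stronger oracle, which evaluates the function at complex points, and obtained much smaller query bounds by a spectral method. Their work changes both the oracle and the promise on the function. It therefore leaves open how much the oracle itself contributes.

The functions studied by GAW are entire, so the two oracles can be compared on the same class. We make this comparison for the three tasks considered in [1].

### 1.1 Main results

For $\sigma\in[0,1/2]$, let $\mathcal G_\sigma$ be the set of entire functions $f:\mathbb C^d\to\mathbb C$ with real Taylor coefficients such that

$$
|\partial^\alpha f(\mathbf 0)|\le k^{\sigma k}\qquad\text{whenever }|\alpha|=k\ge1. \tag{1.1}
$$

For $\sigma=1/2$ this is the promise in [3, Theorem 31 of the arXiv version] and in [1, Theorem 5.3 and Proposition 6.6]. The extra factor $c^k$ allowed there can be removed by rescaling the variables. Following [1], write $f=f_1+if_2$ and let $O_{f_j}|z\rangle=e^{if_j(z)}|z\rangle$ for $z\in\mathbb C^d$.

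**Problem 1.1.** Given $O_{f_1},O_{f_2}$ for some $f\in\mathcal G_\sigma$, estimate all entries of $\nabla f(\mathbf 0)$, or of the Hessian $\mathbf H_f(\mathbf 0)$, to within $\varepsilon$, with success probability at least $2/3$.

Below, $\varepsilon_0\in(0,1/2)$ is a sufficiently small absolute constant.

**Theorem 1.2 (Gradient estimation).** *Let $0\le\sigma\le1/2$ and $0<\varepsilon\le\varepsilon_0$, and put*

$$
N_{\rm g}=\min\Big\{\Big(\frac{\sqrt d}{\varepsilon}\Big)^{\frac{2}{3-2\sigma}},\ \Big(\frac d\varepsilon\Big)^{\frac1{2-\sigma}}\Big\}.
$$

*The query complexity of gradient estimation on $\mathcal G_\sigma$ is $O(N_{\rm g}\log 2d)$ and $\Omega(N_{\rm g}/\log(d/\varepsilon))$.*

A matrix is *$s$-sparse* if each row and column has at most $s$ nonzero entries. Their positions are unknown, and $s=d$ is the general case.

**Theorem 1.3 (Hessian estimation).** *Let $0\le\sigma\le1/2$, $0<\varepsilon\le\varepsilon_0$ and $s\in\{1,\dots,d\}$, and put*

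$$
N_{\rm h}=\min\Big\{\Big(\frac{d}{\sqrt s\,\varepsilon}\Big)^{\frac1{2-2\sigma}},\ \Big(\frac{d^{3/2}}{s\varepsilon}\Big)^{\frac2{5-4\sigma}},\ \Big(\frac{d^2}{s\varepsilon}\Big)^{\frac1{3-2\sigma}}\Big\}.
$$

*For $f\in\mathcal G_\sigma$ with $s$-sparse $\mathbf H_f(\mathbf 0)$, the query complexity of Hessian estimation is $O(sN_{\rm h}\log 2d)$ and $\Omega(sN_{\rm h}/\log^3(d/\varepsilon))$.*

At small constant accuracy, and ignoring logarithms, the complexities are as follows.

| Task | $\sigma=0$ | $\sigma=1/2$ |
|---|---|---|
| Gradient, real queries [3, 4] | $d^{1/2}$ | $d^{1/2}$ |
| Gradient, complex queries | $d^{1/3}$ | $d^{1/2}$ |
| $1$-sparse Hessian, complex queries | $d^{1/2}$ | $d$ |
| General Hessian, complex queries | $d^{6/5}$ | $d^{4/3}$ |

For $\sigma=1/2$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$, GAW's algorithm thus remains optimal up to logarithms even when complex queries are available. For each fixed $\sigma<1/2$, complex queries give a polynomial speedup for gradients.

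**Remark 1.4.** Condition (1.1) is imposed only at the origin. The upper bounds also apply to the smaller class in [4], where derivative bounds hold on all of $\mathbb R^d$. We do not prove the lower bounds for that class.

### 1.2 Summary of the key ideas

With $N$ evaluations on a complex line, one can cancel about $N$ Taylor terms. For $N\le d$, the remaining terms are negligible along a dense random vector of length about $N^{1/2-\sigma}$. Along a coordinate vector they stay negligible up to length about $N^{1-\sigma}$. One Hessian column uses a vector of each kind. For $\sigma=1/2$ the resulting phase has slope about $N\cdot d^{-1/2}\cdot N^{1/2}$, so a column costs about $(\sqrt d/\varepsilon)^{2/3}$ queries.

For the lower bounds, the usual hybrid argument needs functions that are uniformly close on the query domain. By Liouville's theorem, two entire functions that are uniformly close on $\mathbb C^d$ differ by a constant. We proceed in three steps instead.

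1. The output probabilities of a $T$-query algorithm are sums of terms $e^{i\mu(f)}$, where $\mu$ is a combination of $n=4T$ point evaluations. We add a random polynomial to $f$. Averaging over it removes every $\mu$ with a large high-order moment.

2. For a surviving $\mu$, a power-sum inequality splits the matrix $\mu(zz^T)$ into a part of rank at most $2n/K$ and a part of controlled norm. This holds at every scale $K$.

3. Combining the scales confines the surviving frequencies to a set of small volume. An uncertainty principle then limits the attainable accuracy.

### 1.3 Comparison with Zhang–Shao's results

Theorems 3.6 and 4.2 of [1] contain the terms $1/(\varepsilon r)$ and $\log\kappa$, where $\kappa$ bounds $|f|$ on a polydisc of radius $r$. On $\mathcal G_\sigma$, the largest value of $\log\kappa$ has order $(rd)^{1/(1-\sigma)}$ for large $rd$, taking $f(\mathbf 0)=0$. Optimizing the stated bounds over $r$ gives $\widetilde O((d/\varepsilon)^{1/(2-\sigma)})$ for gradients and $d$ times this for Hessians.

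Theorem 1.2 shows that this gradient bound is optimal up to logarithms when $\varepsilon\le\min\{\varepsilon_0,d^{\sigma-1}\}$. For Hessians with $\sigma=1/2$ and small constant $\varepsilon$, the results of [1] leave the range between $\widetilde\Omega(d)$ and $\widetilde O(d^{5/3})$. Theorem 1.3 moves both ends to $d^{4/3}$.

Our lower bounds are consistent with the formal theorems of [1]. They show that the dependence on $r$ and $\kappa$, hidden in the informal Theorems 1.3, 1.7 and 1.10 there, can cost a power of $d$ for every algorithm. This happens already for polynomials in $\mathcal G_\sigma$.

### 1.4 Relevant previous results

Our algorithms use Jordan's Fourier readout [2], GAW's second-moment estimate for Taylor terms [3], and the reduction from Hessians to gradients in [1]. Sparsity is handled by signed hashing [13]. Equal-weight formulas whose nodes have prescribed power sums come from work of Danchenko [9] and Chunaev [10].

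Tracking the frequencies of a phase-query algorithm is a form of the polynomial method; see Bessen [7]. The closest recent uses are by Augustino et al. [5] and Childs [6]. They exploit the fact that $T$ matrix-vector queries produce frequencies of rank at most $2T$. That constraint is empty once $T\ge d/2$, whereas our Hessian bound is superlinear. Hiding information in a random polynomial has a finite-field precedent in Kane and Kutin [8].

The scalar case of Theorem 4.1 belongs to Turán's power-sum method [11]. Exact rank constraints on linearly dependent tensor powers are related to Kruskal-type theorems, such as that of Lovitz and Petrov [12]. We need a quantitative statement for arbitrary norms, with no separation assumption on the points.

### 1.5 Outline of the paper

Section 2 fixes the model. Section 3 proves the upper bounds. Section 4 proves the power-sum inequality, and Section 5 derives the lower bounds from it.

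## 2 Preliminaries

**Notation.** We write $w\cdot z=\sum_iw_iz_i$, without conjugation. The degree-$k$ homogeneous part of $f$ is $f^{[k]}$. For a polynomial $q$, $\|q\|$ is the Euclidean norm of its coefficients.

For matrices we use the operator norm $\|\cdot\|_{\rm op}$, the max norm $\|\cdot\|_{\max}$, and

$$
\|A\|_F\le\|A\|_*\le\|A\|_{\rm row}\le\|A\|_1 .
$$

These four are the Frobenius norm, the nuclear norm, the sum of the Euclidean norms of the rows, and the sum of the moduli of the entries. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are absolute.

### 2.1 Description of oracles

The oracles are exact. As in [1, equation (1.2)], $f$ need not be bounded at the query points, so phases may wrap around. Our algorithms use only $O_{f_1}$ and its inverse. Our lower bounds allow the more general query

$$
|z,c\rangle\mapsto e^{i\operatorname{Re}(cf(z))}|z,c\rangle,
$$

where $(z,c)$ ranges over any finite subset of $\mathbb C^d\times\{c\in\mathbb C:|c|\le1\}$. This includes both oracles and their inverse, controlled and fractional versions. The bounds do not depend on the finite set.

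An *$n$-point functional* is a map $\mu(P)=\sum_{j=1}^nc_jP(z_j)$, with $z_j\in\mathbb C^d$ and $|c_j|\le1$, that is real on polynomials with real coefficients. We apply it entrywise to vectors and matrices.

**Lemma 2.1.** *For a $T$-query algorithm, the probability of each outcome $o$ on a real polynomial $f$ is a finite sum $\sum_\mu a_{o,\mu}e^{i\mu(f)}$. The $\mu$ are $4T$-point functionals, and neither they nor the coefficients depend on $f$.*

*Proof.* Expand each amplitude over the sequence of queried basis states. A probability then becomes a combination of exponentials with phases $\sum_{j=1}^{2T}\operatorname{Re}(c_jf(z_j))$. Substitute $\operatorname{Re}(cf(z))=\frac12cf(z)+\frac12\bar cf(\bar z)$. ∎

### 2.2 Grid of sampling points

Let $\Gamma_Q=\{(2j+1-Q)/Q:0\le j<Q\}$, a symmetric subset of $(-1,1)$. We use Jordan's algorithm in the following form.

**Lemma 2.2.** *Let $\Lambda\ge35/\varepsilon$ and $B$ be known, let $g\in\mathbb R^d$ satisfy $\|g\|_\infty\le B$, and let $Q>2\Lambda B/\pi+22$. Suppose that $\varphi:\Gamma_Q^d\to\mathbb R$ satisfies*

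$$
\mathbb E_{u\in\Gamma_Q^d}\,|\varphi(u)-\Lambda g\cdot u-\varphi_0|\le\delta
$$

*for a constant $\varphi_0$. One use of $|u\rangle\mapsto e^{i\varphi(u)}|u\rangle$ yields $\tilde g$ with $\Pr[|\tilde g_i-g_i|>\varepsilon]\le0.05+\sqrt{2\delta}$ for each $i$.*

*Proof.* Apply the phase to the uniform superposition, apply the inverse Fourier transform to each register, and measure. Read the outcomes as integers $m_i\in(-Q/2,Q/2]$ and output $\pi m_i/\Lambda$.

For the exactly affine phase, register $i$ performs phase estimation of $\omega=\Lambda g_i/(\pi Q)$. For an integer $k>1$, the outcome is within $k$ of $Q\omega$ modulo $Q$ with probability at least $1-1/(2k-2)$ [14, Theorem 11]. Take $k=11$. The choice of $Q$ excludes wraparound, and $11\pi/\Lambda\le\varepsilon$.

Since $|e^{ix}-1|^2\le2|x|$, the actual state is within distance $\sqrt{2\delta}$ of the ideal one. ∎

### 2.3 Two facts about set systems

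**Lemma 2.3** ([15, Theorem 2.2]). *If $P(a,x)$ is a real polynomial of degree at most $\Delta\ge1$, the sets $\{x:P(a,x)\ge0\}$, for $a\in\mathbb R^v$, form a family of VC dimension $O(v\log2\Delta)$.*

**Lemma 2.4** (Net theorem [16]). *Consider a family of VC dimension at most $V\ge1$ on a finite probability space, and let $0<\eta\le1/2$. Some set of $O((V/\eta)\log(1/\eta))$ points meets every member of probability at least $\eta$.*

## 3 Quantum algorithms for gradient and Hessian estimation

Throughout this section $f\in\mathcal G_\sigma$, and $N\ge20$ is an integer.

### 3.1 A formula with unit weights

The usual construction of fractional queries requires a bounded function. We avoid it by choosing nodes for which every weight equals one.

**Lemma 3.1.** *There are $\tau_1,\dots,\tau_N$ in the unit disc such that $\sum_j\tau_j=N/8$ and $\sum_j\tau_j^k=0$ for $2\le k\le N$.*

*Proof.* Put $\lambda=N/8$ and factor

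$$
E(t)=\sum_{k=0}^N\frac{(-\lambda t)^k}{k!}=\prod_{j=1}^N(1-\tau_jt).
$$

For $|t|\le1$, using $e^{5/4}<8$,

$$
|E(t)-e^{-\lambda t}|\le\frac{e^\lambda\lambda^{N+1}}{(N+1)!}\le e^\lambda(e/8)^{N+1}<e^{-\lambda}\le|e^{-\lambda t}|.
$$

So $E$ has no zero in the closed unit disc, and $|\tau_j|<1$. Now compare coefficients in

$$
-\sum_{k\ge1}\frac{t^k}{k}\sum_j\tau_j^k=\log E(t)=-\lambda t+O(t^{N+1}).\qquad∎
$$

For real $b\ge1$, define

$$
a(b)=\frac{N^{1-\sigma}}{12\sqrt{b\min\{b,N\}}}.
$$

**Lemma 3.2.** *Let $x,y\in\mathbb R^d$ be independent random vectors, each with independent symmetric coordinates. Suppose that $\|x\|_\infty\le a(d)$, that $y$ is supported on a fixed set of at most $b$ coordinates, and that $\|y\|_\infty\le a(b)$. Then*

$$
\mathbb E\sum_{k>N}|f^{[k]}(x+y)|\le2^{-N}.
$$

*Proof.* Put $z=x+y$. All moments $\mathbb Ez^\alpha$ are nonnegative, so (1.1) gives

$$
\mathbb E f^{[k]}(z)^2\le k^{2\sigma k}\sum_{|\alpha|=|\beta|=k}\frac{\mathbb Ez^{\alpha+\beta}}{\alpha!\,\beta!}
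=\Big(\frac{k^{\sigma k}}{k!}\Big)^2\,\mathbb E\Big(\sum_iz_i\Big)^{2k}.
$$

The constant in Khintchine's inequality for $L^{2k}$ is $((2k-1)!!)^{1/2k}\le\sqrt k$. Together with the trivial bound, it gives, for $k>N$,

$$
\Big\|\sum_iy_i\Big\|_{L^{2k}}\le a(b)\sqrt{b\min\{b,k\}}\le\frac{N^{1/2-\sigma}\sqrt k}{12}\le\frac{k^{1-\sigma}}{12}.
$$

The same bound holds for $x$. Hence $\mathbb E|f^{[k]}(z)|\le k^k/(6^kk!)\le2^{-k}$. Sum over $k>N$. ∎

### 3.2 Estimating gradients

*Proof of the upper bound in Theorem 1.2.* For $u\in\Gamma_Q^d$ put $x=a(d)u$. With $N$ queries we apply the phase $\varphi(u)=\sum_jf_1(\tau_jx)$. By Lemma 3.1,

$$
\Big|\varphi(u)-Nf(\mathbf 0)-\frac N8\nabla f(\mathbf 0)\cdot x\Big|\le N\sum_{k>N}|f^{[k]}(x)|.
$$

By Lemma 3.2 with $y=0$, the mean of the right side is at most $N2^{-N}<10^{-3}$. Lemma 2.2 applies with $B=1$, provided that

$$
\Lambda=\frac{Na(d)}8=\frac1{96}\max\Big\{\frac{N^{3/2-\sigma}}{\sqrt d},\frac{N^{2-\sigma}}d\Big\}\ge\frac{35}\varepsilon .
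$$

This holds for some $N=O(N_{\rm g})$. Each coordinate is then accurate with probability at least $0.9$. Take coordinatewise medians of $O(\log2d)$ runs. ∎

### 3.3 Estimating general and sparse Hessians

*Proof of the upper bound in Theorem 1.3.* Write $H=\mathbf H_f(\mathbf 0)$, so $\|H\|_{\max}\le2$. For real $z$ define

$$
S(z)=\sum_{j=1}^N\big(f_1(\sqrt{\tau_j}\,z)+f_1(-\sqrt{\tau_j}\,z)\big).
$$

Odd degrees cancel, and Lemma 3.1 gives

$$
\Big|S(z)-2Nf(\mathbf 0)-\frac N8z^THz\Big|\le2N\sum_{k>N}|f^{[k]}(z)|.
$$

Let $I$ be a set of at most $d/s$ coordinates. Let $\eta$ have independent uniform signs on $I$ and vanish elsewhere. Put $x=a(d)u$ and $y=a(d/s)\eta$.

With $4N$ queries we apply the phase $S(x+y)-S(x)$. Apart from a term independent of $u$, it equals $\Lambda\,u\cdot H\eta$ plus an error, where

$$
\Lambda=\frac N4a(d)a(d/s)\ge\frac1{576}\max\Big\{\frac{\sqrt s\,N^{2-2\sigma}}d,\ \frac{sN^{5/2-2\sigma}}{d^{3/2}},\ \frac{sN^{3-2\sigma}}{d^2}\Big\}.
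$$

By Lemma 3.2, the mean absolute error over $u$ and $\eta$ is at most $4N2^{-N}<10^{-3}$. Choose $N=O(N_{\rm h})$ with $\Lambda\ge35/\varepsilon$. Apply Lemma 2.2 with $B=2d$ and average over $\eta$, using concavity of the square root. Each coordinate of $H\eta$ is estimated to within $\varepsilon$ with probability at least $0.9$.

In one round, permute the coordinates randomly and cut them into at most $10s$ sets of size at most $b=\lceil d/(10s)\rceil\le d/s$. Run the procedure on each set. To estimate $H_{ij}$, take the set containing $j$ and multiply its estimate of $(H\eta)_i$ by $\eta_j$.

A given $j'\ne j$ lies in the same set as $j$ with probability at most $(b-1)/(d-1)\le1/(5s)$. Thus $\eta_j(H\eta)_i=H_{ij}$ with probability at least $0.8$, and the estimate is accurate with probability at least $0.7$. A round costs $O(sN)$ queries. Take entrywise medians of $O(\log2d)$ rounds. ∎

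## 4 A power-sum inequality for matrices

Let $\|\cdot\|_X$ be any norm on $\mathbb C^d$, and let $W=\{w:|w\cdot z|\le\|z\|_X\text{ for all }z\}$ be its dual unit ball. The associated projective norm is

$$
\|B\|_\pi=\inf\Big\{\sum_i\|u_i\|_X\|v_i\|_X:\ B=\sum_iu_iv_i^T\Big\}.
$$

**Theorem 4.1.** *Let $n,K,p$ be positive integers with $2^p\ge4nd$. Let $z_1,\dots,z_n\in\mathbb C^d$ and $|c_j|\le1$. Assume that*

$$
\Big|\sum_{j=1}^nc_j\prod_{a=1}^k(w_a\cdot z_j)\Big|\le1\qquad\text{for all }p\le k\le2pK\text{ and }w_1,\dots,w_k\in W. \tag{4.1}
$$

*Then there is a matrix $L$ with*

$$
\operatorname{rank}L<\frac{2n}K,\qquad\Big\|\sum_jc_jz_jz_j^T-L\Big\|_\pi\lesssim n.
$$

*If $K\ge2n$, then also $\|\sum_jc_jz_j\|_X\lesssim n$.*

*Proof.* We prove both claims together. For the first, put $m=2$ and $Z_j=z_jz_j^T$. For the second, put $m=1$ and $Z_j=z_j$, regarded as a $d\times1$ matrix with $\|\cdot\|_\pi=\|\cdot\|_X$. We may assume $z_j\ne0$, replacing each zero point by a nonzero point of weight zero.

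The statement is invariant under linear changes of coordinates. By Auerbach's lemma we may assume $\|z\|_\infty\le\|z\|_X\le\|z\|_1$. Then $W$ contains the coordinate vectors, and

$$
\|B\|_{\rm op}\le d\|B\|_{\max}\le d\|B\|_\pi,\qquad\|B\|_\pi\le d^2\|B\|_{\max}\le d^2\|B\|_{\rm op}. \tag{4.2}
$$

*Step 1: a polynomial that detects the size of every point.* Choose $w_i\in W$ with $w_i\cdot z_i=\|z_i\|_X$. Let

$$
\ell(z)=\frac1n\sum_{i=1}^n\zeta_i(w_i\cdot z)^p,\qquad\ell_j=\ell(z_j),
$$

where the $\zeta_i$ are independent and uniform in the unit disc. Conditioned on all $\zeta_i$ with $i\ne j$, the value $\ell_j$ is uniform in a disc of radius $\|z_j\|_X^p/n$. So $|\ell_j|<\|z_j\|_X^p/(2n^2)$ has probability at most $1/(4n^2)$. Fix the $\zeta_i$ so that

$$
\|z_j\|_X^p\le2n^2|\ell_j|\qquad\text{for all }j. \tag{4.3}
$$

Put $M_i=\sum_jc_j\ell_j^iZ_j$. Our goal is to decompose $M_0$. For $1\le i\le K$, expand $\ell^i$ into products of linear forms from $W$. The moduli of the coefficients sum to at most one, so (4.1) with $k=pi+m$ gives $\|M_i\|_{\max}\le1$. Define

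$$
F(t)=\sum_j\frac{c_jZ_j}{1-t\ell_j},\qquad
G(t)=F(t)-\sum_{i=0}^Kt^iM_i=t^{K+1}\sum_j\frac{c_j\ell_j^{K+1}Z_j}{1-t\ell_j}. \tag{4.4}
$$

*Step 2: an inner point.* Set $\rho=2^{-4p}\le2^{-8}$. For $t$ uniform in the unit disc, $\mathbb E|t-a|^{-1}\le2$ for every $a\in\mathbb C$. Treating $|\lambda|\le1/2$ separately, we obtain $\mathbb E|1-t\lambda|^{-1}\le4/\max\{1,|\lambda|\}$. Hence some $t_0$ with $0<|t_0|\le\rho$ satisfies

$$
\sum_j\frac{\max\{1,\rho|\ell_j|\}}{|1-t_0\ell_j|}\le4n. \tag{4.5}
$$

Since $m\le2\le p$ and $2n^2/\rho\le2^{6p}$, (4.3) gives $\|z_j\|_X^m\le2^{12}\max\{1,\rho|\ell_j|\}$. Therefore

$$
\|F(t_0)\|_\pi\le2^{14}n. \tag{4.6}
$$

Let $Q(t)=\prod_j(1-t\ell_j)$. For $|t|\le1$ we have $|1-t\ell_j|\le(2/\rho)\max\{1,\rho|\ell_j|\}$. By (4.5) and the arithmetic–geometric mean inequality,

$$
|Q(t)/Q(t_0)|\le(8/\rho)^n\qquad(|t|\le1). \tag{4.7}
$$

*Step 3: an outer circle.* Choose $R\in[1/4,1/2]$ at distance at least $1/(10n)$ from each $1/|\ell_j|$. This is possible because the excluded intervals have total length $1/5$.

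On $|t|=R$ we have $|1-t\ell_j|\ge\max\{1,|\ell_j|\}/(10n)$. Also $\|z_j\|_X^m\le2n^2\max\{1,|\ell_j|\}$ by (4.3). So $\|F(t)\|_\pi\le20n^4$ on this circle. The term $M_0$ cancels in $G(t)-G(t_0)$, and (4.2) gives

$$
\beta:=\max_{|t|=R}\|G(t)-G(t_0)\|_{\rm op}\lesssim dn^4. \tag{4.8}
$$

*Step 4: exterior powers.* Let $r=\lceil2n/K\rceil$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $G(t_0)$, extended by zeros. We claim that

$$
\gamma_r\le8\rho\beta. \tag{4.9}
$$

Assume $\gamma_r>0$. Write $\wedge^rG$ for the matrix of $r\times r$ minors of $G$. Its operator norm is the product of the $r$ largest singular values of $G$.

Each $Z_j$ has rank one. By (4.4) and Cauchy–Binet, each minor is a linear combination of the functions

$$
t^{r(K+1)}\prod_{j\in J}(1-t\ell_j)^{-1},\qquad J\subseteq\{1,\dots,n\},\quad|J|=r.
$$

Consequently $Q(t)\,t^{-r(K+1)}\wedge^rG(t)$ is a matrix polynomial. The order of vanishing has grown by a factor $r$, while one copy of $Q$ still clears all poles.

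Apply the maximum principle on $|t|\le R$. Using (4.7), (4.8), $|t_0|/R\le4\rho$ and $rK\ge2n$, we get

$$
\prod_{i=1}^r\gamma_i\le(8/\rho)^n(4\rho)^{2n+r}\prod_{i=1}^r(\gamma_i+\beta)\le(4\rho)^r\prod_{i=1}^r(\gamma_i+\beta),
$$

where the last step uses $128\rho\le1$. It follows that $1\le4\rho(1+\beta/\gamma_r)$, which implies (4.9).

*Step 5: conclusion.* Truncating the singular value decomposition, write $-G(t_0)=L+E$ with $\operatorname{rank}L\le r-1<2n/K$ and $\|E\|_{\rm op}\le8\rho\beta$. Then $\|E\|_\pi\lesssim\rho d^3n^4\le1$. By (4.4),

$$
M_0-L=F(t_0)-\sum_{i=1}^Kt_0^iM_i+E.
$$

The middle sum has projective norm at most $2\rho d^2\le1$. With (4.6) this gives $\|M_0-L\|_\pi\lesssim n$. If $K\ge2n$, then $L=0$. ∎

## 5 Lower bounds analysis

Fix an algorithm making $T\ge1$ queries, and put $n=4T$. For an $n$-point functional $\mu$, define the homogeneous polynomials

$$
q_{\mu,k}(w)=\mu\big((w\cdot z)^k\big)=\sum_jc_j(w\cdot z_j)^k .
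$$

### 5.1 A random polynomial that removes large moments

We first find a fixed set of directions that controls all these polynomials at once.

**Lemma 5.1.** *There is an absolute constant $C_0$ with the following property. For each $k\ge1$ there is a nonempty set $U_k$ of at most $C_0nd\,5^k$ vectors, all with entries of modulus one, such that*

$$
\|q_{\mu,k}\|\le2\max_{w\in U_k}|q_{\mu,k}(w)|\qquad\text{for every }n\text{-point functional }\mu .
$$

*Proof.* Let the coordinates of $w$ be independent uniform $(2k+1)$-st roots of unity. For $q$ homogeneous of degree $k$, orthogonality of monomials gives $\mathbb E|q(w)|^2=\|q\|^2$ and $\mathbb E|q(w)|^4=\|q^2\|^2$.

A multi-index of size $2k$ has at most $4^k$ splittings into two multi-indices. So $\|q^2\|^2\le4^k\|q\|^4$ by Cauchy–Schwarz, and the Paley–Zygmund inequality yields

$$
\Pr\big[|q(w)|\ge\|q\|/2\big]\ge4^{-k}/2.
$$

The sets $\{w:|\sum_jc_j(w\cdot z_j)^k|^2\ge t\}$ are defined by one real polynomial of degree $O(k)$ with $2n(d+1)+1$ real parameters. Their VC dimension is $O(ndk)$ by Lemma 2.3. Lemma 2.4 with $\eta=4^{-k}/2$ gives the required set, of size $O(ndk^24^k)=O(nd\,5^k)$. ∎

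Let $\nu$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform is supported in $[-1,1]$, and its first absolute moment $m_1$ is finite. From now on,

$$
p=\big\lceil\log_2\big(\max\{4,C_0,8m_1\}\,nd\big)\big\rceil\ge4 .
$$

Call an $n$-point functional *admissible* if

$$
\|q_{\mu,k}\|\le(60k^{1-\sigma})^k\qquad\text{for }p\le k\le4pn. \tag{5.1}
$$

**Lemma 5.2.** *There is a random real polynomial $g$, with terms of degrees between $p$ and $4pn$, such that $\Pr[g\in\mathcal G_\sigma]\ge1/2$ and $\mathbb Ee^{i\mu(g)}=0$ for every $n$-point functional $\mu$ that is not admissible.*

*Proof.* Write $(w\cdot z)^k=R_{k,w}(z)+iI_{k,w}(z)$, where both polynomials have real coefficients. With independent variables $\xi_{k,w},\xi'_{k,w}$ of density $\nu$, put

$$
g=\sum_{k=p}^{4pn}\frac{k^{\sigma k}}{2^kk!\,|U_k|}\sum_{w\in U_k}\big(\xi_{k,w}R_{k,w}+\xi'_{k,w}I_{k,w}\big).
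$$

The order-$k$ derivatives of $R_{k,w}$ and $I_{k,w}$ have modulus at most $k!$. Thus $g\in\mathcal G_\sigma$ whenever

$$
\sum_k\frac1{2^k|U_k|}\sum_{w\in U_k}\big(|\xi_{k,w}|+|\xi'_{k,w}|\big)\le1.
$$

The left side has mean at most $4m_12^{-p}\le1/2$. Markov's inequality proves the first claim.

Since $\mu$ is real on real polynomials, $\mu(R_{k,w})$ and $\mu(I_{k,w})$ are the real and imaginary parts of $q_{\mu,k}(w)$. The expectation $\mathbb Ee^{i\mu(g)}$ is a product of values of the Fourier transform of $\nu$. If it is nonzero, both parts have modulus at most

$$
2^kk!\,|U_k|\,k^{-\sigma k}\le(20k^{1-\sigma})^k,
$$

where we used $|U_k|\le2^p5^k\le10^k$. Lemma 5.1 now gives (5.1), since $2\sqrt2\le3^k$. ∎

### 5.2 From accuracy to volume

**Proposition 5.3.** *Let $\phi_1,\dots,\phi_D$ be real polynomials, and put $f_\theta=\sum_i\theta_i\phi_i+g$. Suppose that the algorithm estimates $\theta$ to within $\varepsilon$ in $\ell_\infty$, with probability at least $2/3$, whenever $\theta\in[-1,1]^D$ and $g\in\mathcal G_\sigma$. If*

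$$
\Sigma=\{(\mu(\phi_1),\dots,\mu(\phi_D)):\mu\text{ admissible}\}\subseteq\mathbb R^D
$$

*is covered by $\mathcal N$ balls of $\ell_1$-radius $\lambda D$, then $\mathcal N^{1/D}(1+\lambda)\gtrsim1/\varepsilon$.*

*Proof.* For any $\theta\in\mathbb R^D$, let $P_o(\theta)$ be the probability of outcome $o$ on $f_\theta$, averaged over $g$. By Lemmas 2.1 and 5.2, it is a finite combination of exponentials $e^{i\theta\cdot v}$ with $v\in\Sigma$.

Put $h_o(\theta)=P_o(\theta)\prod_i\nu(\theta_i)$. These functions are continuous and nonnegative, and $\sum_o\int h_o=1$. Their Fourier transforms are supported in $\Sigma+[-1,1]^D$. This set lies in a union of $\mathcal N$ balls of $\ell_1$-radius $(1+\lambda)D$, of total volume at most

$$
\mathcal V=\mathcal N\,(2e(1+\lambda))^D .
$$

Fourier inversion gives the Nikolskii-type bound $\sup h_o\le(2\pi)^{-D}\mathcal V\int h_o$.

Draw $\theta$ with density $\prod_i\nu(\theta_i)$. Each outcome is correct on a cube of volume $(2\varepsilon)^D$, so the overall success probability is at most $(\varepsilon/\pi)^D\mathcal V$. By hypothesis it is at least $\frac13(\int_{-1}^1\nu)^D$. Take $D$-th roots. ∎

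### 5.3 The structure of admissible functionals

**Proposition 5.4.** *Let $\mu$ be admissible, and let $M=\mu(zz^T)$. For every real $K>0$ there is a decomposition $M=L+A+B+B'^{\,T}+E$ into complex matrices, with $\operatorname{rank}L\le2n/K$ and*

$$
\|A\|_*\lesssim n(pK)^{1-2\sigma},\qquad
\|B\|_{\rm row}+\|B'\|_{\rm row}\lesssim n(pK)^{3/2-2\sigma},\qquad
\|E\|_1\lesssim n(pK)^{2-2\sigma}.
$$

*Moreover, $\|M\|_F\le2^{O(p)}$ and*

$$
\|\mu(z)\|_1\lesssim\sqrt d\,(pn)^{3/2-\sigma}+(pn)^{2-\sigma}. \tag{5.2}
$$

*Proof.* First let $K\le2n$ be a positive integer. Put $R=420(2pK)^{1/2-\sigma}$ and

$$
W=\Big\{w\in\mathbb C^d:\ \|w\|_2\le\frac1R,\ \ \|w\|_\infty\le\frac1{R\sqrt{2pK}}\Big\}.
$$

Take $w\in W$ and $p\le k\le2pK$. The vector $v=R\sqrt k\,w/2$ has $\|v\|_2^2\le k/4$ and $\|v\|_\infty\le1/2$. By Cauchy–Schwarz,

$$
|q_{\mu,k}(v)|\le\|q_{\mu,k}\|\prod_i(1-|v_i|^2)^{-1/2}\le e^{k/4}\|q_{\mu,k}\|.
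$$

Homogeneity and (5.1) give

$$
|q_{\mu,k}(w)|\le\big(120e^{1/4}k^{1/2-\sigma}/R\big)^k\le e^{-k}.
$$

For $w_1,\dots,w_k\in W$, polarization with independent uniform signs $\eta_a$ yields

$$
\Big|\mu\Big(\prod_a(w_a\cdot z)\Big)\Big|=\frac1{k!}\Big|\mathbb E\Big[\eta_1\cdots\eta_k\,q_{\mu,k}\Big(\sum_a\eta_aw_a\Big)\Big]\Big|\le\frac{k^ke^{-k}}{k!}\le1.
$$

So Theorem 4.1 applies to $\|z\|_X=\max_{w\in W}|w\cdot z|$.

By duality, the unit ball of this norm is the convex hull of the $\ell_2$-ball of radius $R$ and the $\ell_1$-ball of radius $R\sqrt{2pK}$. Each unit vector is therefore $x+y$, with $\|x\|_2\le R$ and $\|y\|_1\le R\sqrt{2pK}$. A product of two unit vectors splits as

$$
(x+y)(x'+y')^T=xx'^{\,T}+yx'^{\,T}+(y'x^T)^T+yy'^{\,T}.
$$

Here $\|xx'^{\,T}\|_*\le R^2$ and $\|yy'^{\,T}\|_1\le2pKR^2$. Both $yx'^{\,T}$ and $y'x^T$ have row norm at most $R^2\sqrt{2pK}$. Summing over a projective decomposition of $M-L$ proves the stated bounds.

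For $K=2n$ we have $L=0$, so $\|M\|_F\lesssim n(pn)^2\le2^{O(p)}$. The vector part of Theorem 4.1 gives $\|\mu(z)\|_1\lesssim nR(\sqrt d+\sqrt{pn})$, which implies (5.2).

For any other real $K\ge1$, use the decomposition for $\min\{\lceil K\rceil,2n\}$. For $K<1$, take $L=M$, whose rank is at most $n$. ∎

### 5.4 Gradients

*Proof of the lower bound in Theorem 1.2.* Take $D=d$ and $\phi_i=z_i$. If $\theta\in[-1,1]^d$ and $g\in\mathcal G_\sigma$, then $f_\theta\in\mathcal G_\sigma$ and $\nabla f_\theta(\mathbf 0)=\theta$. Proposition 5.3, applied with the single ball (5.2), gives

$$
\frac1\varepsilon\lesssim1+\frac{(pn)^{3/2-\sigma}}{\sqrt d}+\frac{(pn)^{2-\sigma}}d .
$$

For small enough $\varepsilon_0$ the first term can be absorbed, and we obtain $pn\gtrsim N_{\rm g}$. If $T\ge N_{\rm g}$ there is nothing to prove. Otherwise $p\lesssim\log(d/\varepsilon)$, and the bound follows. ∎

### 5.5 General and sparse Hessians

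By considering functions of the first $s\lfloor d/s\rfloor\ge d/2$ variables, we may assume that $s$ divides $d$. This changes $N_{\rm h}$ by a constant factor. Split the coordinates into $d/s$ blocks of size $s$, and let $\Pi$ set to zero all entries outside the diagonal blocks. Put

$$
N=\frac{p^3n}s,\qquad\chi=\frac{Ns}d,\qquad V=nN^{1-2\sigma}.
$$

Applying $\Pi$ can multiply the rank by $d/s$. The next lemma limits this loss by using Proposition 5.4 at every dyadic scale.

**Lemma 5.5.** *For admissible $\mu$, we can write $\Pi\mu(zz^T)=L+A+E$ with*

$$
\operatorname{rank}L\le3d/p,\qquad\|A\|_*\lesssim pV(1+\sqrt\chi),\qquad\|E\|_1\lesssim pV\chi .
$$

*Proof.* Let $M=\mu(zz^T)$, $h=d/p^2$ and $J=\lceil\log_2(d/s)\rceil\le p$. For $0\le i\le J$, apply Proposition 5.4 with $K_i=2^{i+1}n/h$. Since $pK_i=2^{i+1}\chi\le4N$, we obtain $L_i$ of rank at most $h/2^i$ such that $M-L_i$ has the form $A+B+B'^{\,T}+E$, with

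$$
\|A\|_*\lesssim V,\qquad\|B\|_{\rm row}+\|B'\|_{\rm row}\lesssim V\sqrt{2^i\chi},\qquad\|E\|_1\lesssim V2^i\chi. \tag{5.3}
$$

Now telescope:

$$
M=(M-L_0)+\sum_{i=0}^{J-1}(L_i-L_{i+1})+L_J .
$$

The matrix $\Pi L_J$ has rank at most $(d/s)h/2^J\le h$. The map $\Pi$ contracts the nuclear and $\ell_1$ norms. So $\Pi(M-L_0)$ is a matrix of nuclear norm $O(V(1+\sqrt\chi))$ plus one of $\ell_1$-norm $O(V\chi)$.

Consider $\Delta=L_i-L_{i+1}$. It has rank at most $2h/2^i$. It also has a decomposition satisfying (5.3), because $\Delta=(M-L_{i+1})-(M-L_i)$.

Colour the blocks independently and uniformly with $2^i$ colours. Let $\Pi'$ keep the entries whose row and column have the same colour, and put $\Psi=\Pi'-\Pi$. Then

$$
\Pi\Delta=\Pi'\Delta-\Psi\Delta,\qquad\operatorname{rank}\Pi'\Delta\le2^i\operatorname{rank}\Delta\le2h .
$$

The map $\Psi$ commutes with transposition and satisfies $\|\Psi A\|_*\le2\|A\|_*$. It keeps each entry with probability at most $2^{-i}$. Using Jensen's inequality in each row,

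$$
\mathbb E\|\Psi B\|_{\rm row}\le2^{-i/2}\|B\|_{\rm row},\qquad\mathbb E\|\Psi E\|_1\le2^{-i}\|E\|_1,
$$

and likewise for $B'$. By Markov's inequality, some colouring meets all three bounds within a factor of four. For this colouring, $\Psi\Delta$ is a matrix of nuclear norm $O(V(1+\sqrt\chi))$ plus one of $\ell_1$-norm $O(V\chi)$.

Sum over $i$. The total rank is at most $(2J+1)h\le3d/p$. ∎

**Lemma 5.6.** *Let $\alpha,\beta>0$. Let $\mathcal Y$ be a set of real symmetric matrices $Y=\Pi Y$ with $\|Y\|_F\le2^{O(p)}$. Suppose that each can be written as $L+A+E$, with $\operatorname{rank}L\le3d/p$, $\|A\|_*\le\alpha$ and $\|E\|_1\le\beta$. Then $\mathcal Y$ is covered by $2^{O(ds)}$ Frobenius balls of radius*

$$
O\Big(1+\alpha\sqrt{p/d}+\beta p/\sqrt{ds}\Big).
$$

*Proof.* Put $\tau=\beta p/(ds)$. At most $ds/p$ entries of $E$ exceed $\tau$ in modulus. Round these to the nearest point of $\tau(\mathbb Z+i\mathbb Z)$, set the others to zero, and call the result $S$. Then $\|E-S\|_F^2\le2\tau\beta$, so

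$$
\|E-S\|_*\le\sqrt d\,\|E-S\|_F\le2\beta\sqrt{p/s}.
$$

Since $\beta/\tau\le d^2$, each retained entry has $O(d^6)\le2^{O(p)}$ choices of position and value. There are thus $2^{O(ds)}$ possible matrices $S$.

Group the members of $\mathcal Y$ by $S$, and fix a representative $Y_0$ of each group. For $Y$ in that group, $Y-Y_0$ is a matrix of rank at most $6d/p$ plus one of nuclear norm at most

$$
\gamma=2\alpha+4\beta\sqrt{p/s}.
$$

So its singular values beyond the first $\lfloor6d/p\rfloor$ sum to at most $\gamma$. At most $7d/p$ of its eigenvalues exceed $\gamma p/d$ in modulus. The squares of the other eigenvalues sum to at most

$$
\frac{6d}p\Big(\frac{\gamma p}d\Big)^2+\gamma\cdot\frac{\gamma p}d=\frac{7\gamma^2p}d .
$$

Diagonalize $Y-Y_0$ block by block. Its large eigenvalues contribute at most $7d/p$ terms $\pm uu^T$. Each $u$ is real, is supported on one block, and has norm at most $2^{O(p)}$.

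Round these vectors to precision $2^{-O(p)}$, so that the total Frobenius error is at most one. Each rounded term is specified by $O(ps)$ bits, including its sign and block. Their sum has $2^{O(ds)}$ possible values. Hence each group is covered by $2^{O(ds)}$ balls of radius $1+\gamma\sqrt{7p/d}$. ∎

*Proof of the lower bound in Theorem 1.3.* Let the $\phi_i$ be the monomials $z_a^2/2$, together with $z_az_b$ for $a<b$ in the same block. There are $D=d(s+1)/2$ of them. If $\theta\in[-1,1]^D$ and $g\in\mathcal G_\sigma$, then $f_\theta\in\mathcal G_\sigma$. Its Hessian at the origin is block diagonal with entries $\theta$, and so is $s$-sparse.

The vector $(\mu(\phi_i))_i$ is a linear image of the real symmetric matrix $\Pi\mu(zz^T)$. This linear map has norm at most $\sqrt D$ from the Frobenius norm to $\ell_1$. By Proposition 5.4 and Lemmas 5.5 and 5.6, we can apply Proposition 5.3 with $\mathcal N^{1/D}=O(1)$ and

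$$
\lambda\lesssim1+\frac{p^{3/2}V(1+\sqrt\chi)}{d\sqrt s}+\frac{p^2V\chi}{ds}.
$$

Substituting $p^3V=sN^{2-2\sigma}$ and $\chi=Ns/d$ gives

$$
\frac1\varepsilon\lesssim1+\frac{\sqrt s\,N^{2-2\sigma}}d+\frac{sN^{5/2-2\sigma}}{d^{3/2}}+\frac{sN^{3-2\sigma}}{d^2}.
$$

For small enough $\varepsilon_0$, one of the last three terms is $\Omega(1/\varepsilon)$. Thus $N\gtrsim N_{\rm h}$, that is, $T\gtrsim sN_{\rm h}/p^3$. If $T\ge sN_{\rm h}$ we are done. Otherwise $p\lesssim\log(d/\varepsilon)$, which completes the proof. ∎

## 6 Conclusions

Under the Gevrey condition (1.1) at the origin, with $0\le\sigma\le1/2$ and $\varepsilon\le\varepsilon_0$, we have determined the complex-query complexity of gradient, Hessian and sparse Hessian estimation up to logarithmic factors. Complex queries can lower the exponents, but each task still costs a power of $d$. Three questions remain.

- Do the lower bounds persist when (1.1) is required at every real point? Our masking polynomial does not satisfy that promise.
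- What happens for $1/2<\sigma<1$? The functions are still entire, but Lemma 3.2 and Proposition 5.4 both use $\sigma\le1/2$.
- What is the complexity of third and higher derivatives? Theorem 4.1 relies on matrix rank, and a tensor version would need a different argument.
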